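# Minimax Regret of Individualized Offline Reinforcement Learning with Unknown Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning for a heterogeneous population must decide whose data to pool. For $N$ trajectories of length $T$ from $K$ latent subgroups, Miao, Shahbaba and Qu showed that a penalized pessimistic criterion has a local maximizer with regret near $(NT)^{-1/2}$. That maximizer is singled out using the true subgroups. We construct an estimator from the data alone, under weaker assumptions, and prove that it is minimax optimal. Up to a logarithmic mixing factor in its third term, the minimax regret is
$$
\min\Big\{1,\ \sqrt{\frac{KD}{NT}}+\sqrt{\frac{\log K}{T}}+\frac{\min(K^2,N)\,D'}{NT}+\eta\Big\}.
$$
Here $D$ is the complexity of the policy class, $D'$ is that of the value and ratio classes, and $\eta$ measures how unevenly coverage is spread within subgroups. Unknown membership can therefore raise the required sample size from linear to quadratic in $K$. Under a value margin and small dispersion, the same estimator attains the $(NT)^{-1/2}$ rate from trajectories of polylogarithmic length.

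## 1 Introduction

In applications such as mobile health and critical care, each person contributes one trajectory, and people respond differently to the same action. One trajectory is rarely enough to learn a policy, while pooling everyone gives a policy that may suit no one. A common compromise in offline reinforcement learning (RL) is to posit a few latent subgroups, each with its own Markov decision process (MDP).

Most theory for this model first recovers the subgroups. Chen et al. (2022) fuse individual value coefficients, Hu et al. (2022) alternate clustering with change-point detection, and Kausik et al. (2023) cluster tabular trajectories spectrally. Their guarantees need separated subgroups. Liu et al. (2025) allow clustering errors, but treat linear bandits with a full-rank design. Miao et al. (2025) allow general function classes and behavior policies that differ between individuals. They only ask that the pooled data of each subgroup cover its optimal policy. Up to factors involving the confidence level, their rate is
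$$
\alpha=\Big\{\frac{K\max(\mathfrak C_\Pi,\mathfrak C_{\mathcal Q},\mathfrak C_{\mathcal F},d_u)\log(eNT)}{\zeta NT}\Big\}^{1/2}. \tag{1}
$$
The constants $\mathfrak C$ are entropy exponents of the policy, value and ratio classes, $d_u$ is a latent dimension, and $\zeta\le1$ is a mixing rate.

Their main result, Theorem 3, states that *some* local maximizer of their criterion has regret $O_p(\alpha)$. Its proof maximizes over a neighborhood of the true partition. It thus leaves open what a procedure without that partition can achieve. We settle this question in the minimax sense.

- **An estimator.** Theorem 2 bounds the finite-sample regret of every global maximizer of a new criterion. It needs no separation, convexity, minimum subgroup size or exponential mixing. The value class, the ratio class and the mixing time all leave the square-root terms. With known subgroups, this also sharpens (1) (Theorem 1 and Corollary 2).
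- **The oracle rate.** Under a value margin and small dispersion, the estimator has regret $O(\alpha)$ without knowing the subgroups (Theorem 3 and Corollary 2). The required trajectory length does not involve the class complexities.
- **Optimality.** Theorem 4 shows that all four terms in the abstract are necessary. It also shows that the assumptions of Miao et al. alone admit no uniformly consistent estimator.

The $K^2$ term contrasts with clustered supervised learning, where the relevant complexity is $KD+N\log K$ (Crammer and Mansour, 2012; Deng and Qiao, 2024). It arises because each of $K$ policies has a different Q-function in each of $K$ subgroups.

Our criterion starts from the value lower bound of Jiang and Huang (2020). For homogeneous data under partial coverage, methods of this kind pay for all three classes under the square root (see, e.g., Zhu et al., 2023). We add curvature using the stability of the Bellman operator under occupancy weighting. This stability goes back to Tsitsiklis and Van Roy (1997) and Sutton et al. (2016), and van der Laan and Kallus (2025) use it for policy evaluation without completeness. Making nuisance errors second order is the idea of orthogonal policy learning (Athey and Wager, 2021; Liao et al., 2022), where every candidate policy is covered. We also use offset processes (Liang et al., 2015), whose benefit for dependent data was shown by Ziemann and Tu (2022).

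Section 2 sets up the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 discusses their limits. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. Unless stated otherwise, constants denoted by $c$ or hidden in $\lesssim$ and $\asymp$ depend only on the discount factor $\gamma$ and the ratio bound $C$ introduced below. For a vector $\mathbf x$, let $\mathrm{dis}(\mathbf x)$ be the number of entries that differ from a most frequent entry.

### 2.2 Frameworks

The individuals are divided into subgroups $\mathcal G^1,\dots,\mathcal G^K$ of sizes $n_1,\dots,n_K$, where $K\le N$. Let $g(i)$ be the subgroup of individual $i$. Subgroups may be empty, so $K$ is only an upper bound on their number. The state space $\mathcal S$ is standard Borel and the action space $\mathcal A$ is finite. Let $\gamma\in[0,1)$ and $B=(1-\gamma)^{-1}$.

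We observe $Z_t^i=(S_t^i,A_t^i,R_t^i,S_{t+1}^i)$ for $0\le t<T$, where $T\ge2$. Neither $g$ nor the behavior policies are known.

**Assumption 1.** The trajectories are independent and $|R_t^i|\le1$. For $i\in\mathcal G^k$, given $(S_t^i,A_t^i)$ and the earlier part of the trajectory, $R_t^i$ has mean $r^k(S_t^i,A_t^i)$ and $S_{t+1}^i$ has law $\mathbb P^k(\cdot\mid S_t^i,A_t^i)$.

Fix a known initial law $\nu$. For a stationary policy $\pi$ and a bounded function $h$ on $\mathcal S\times\mathcal A$, put $h(s,\pi)=\sum_a\pi(a\mid s)h(s,a)$ and $\nu_\pi(h)=(1-\gamma)\mathbb E_{S\sim\nu}h(S,\pi)$. Define three functions of a transition $(s,a,r,s_+)$:
$$
\nabla_\pi h=h(s,a)-\gamma h(s_+,\pi),\qquad q_\pi(h)=h(s,a)^2+\gamma h(s_+,\pi)^2,\qquad b_{h,\pi}=r-\nabla_\pi h .
$$

Let $Q_\pi^k$ be the Q-function of $\pi$ in subgroup $k$, and let $J^k(\pi)=\nu_\pi(Q^k_\pi)$ be its value. Let $d^k_\pi$ be the normalized discounted visitation measure. We write $\mathbb E^k_\pi$ for expectation over one transition of subgroup $k$ started from $d_\pi^k$.

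Given comparators $\pi_*^1,\dots,\pi_*^K$, the regret of assigning $\pi^i$ to individual $i$ is
$$
\mathrm{Reg}=\frac1N\sum_{i=1}^N\big\{J^{g(i)}(\pi_*^{g(i)})-J^{g(i)}(\pi^i)\big\}.
$$

The method rests on two standard properties of $d^k_\pi$.

**Lemma 1.** Let $\kappa=(1-\gamma)/24$. For every $\pi$, $k$ and bounded $h$,
$$
\mathbb E^k_\pi[\nabla_\pi h]=\nu_\pi(h),\qquad \mathbb E^k_\pi[h\,\nabla_\pi h]\ge6\kappa\,\mathbb E^k_\pi[q_\pi(h)].
$$

## 3 Methods

The estimator uses a policy class $\Pi$, a value class $\mathcal Q$ and a class $\mathcal F$ of nonnegative weights. Let $m=\lfloor T/2\rfloor$. We write $\widehat{\mathbb E}^i_1$ and $\widehat{\mathbb E}^i_2$ for averages over the transitions of individual $i$ with $0\le t<m$ and $m\le t<2m$, respectively.

### 3.1 A Value Score with Curvature

For a weight $f$, a reference $Q^0\in\mathcal Q$ and a challenger $Q\in\mathcal Q$, put $h=Q^0-Q$ and
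$$
Y^i(\pi,f,Q^0,Q)=\nu_\pi(Q)+\widehat{\mathbb E}^i_2\big[f\{(1+h)\,b_{Q,\pi}-\kappa h^2\}\big]. \tag{2}
$$
If the challenger is the true Q-function, the score is at most the true value plus martingale noise, for any $f$ and $Q^0$. If the weight and the reference are correct, Lemma 1 shows that a wrong challenger raises the expected score quadratically in $h$. Minimizing over challengers is therefore pessimistic, and it costs little at a covered policy.

### 3.2 Pessimistic Policy Learning with Unknown Subgroups

A proposed cluster $H\subseteq[N]$ may contain members of all $K$ subgroups. We therefore allow $K$ challengers in each cluster. Let $\mathcal Q_K(H)$ be the set of vectors $\mathbf Q=(Q^i)_{i\in H}\in\mathcal Q^H$ with at most $K$ distinct entries. A parameter $\rho\ge0$ charges for departures from the most frequent challenger.

The weight is chosen on the first half of the data. For $l\in\{2,3,4,5\}$ let
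$$
\phi_{\pi,l}(h)=(1+h)\nabla_\pi h-l\kappa\,q_\pi(h).
$$
With $h^i=Q^0-Q^i$ and ties broken in a fixed order, define
$$
\widehat f_{H,\pi}=\arg\max_{f\in\mathcal F}\ \min_{Q^0\in\mathcal Q,\ \mathbf Q\in\mathcal Q_K(H)}\Big[\sum_{i\in H}\big\{\widehat{\mathbb E}^i_1[f\phi_{\pi,4}(h^i)]-\nu_\pi(h^i)\big\}+\rho\,\mathrm{dis}(\mathbf Q)\Big]. \tag{3}
$$
The cluster is then scored on the second half:
$$
W(H,\pi)=\max_{Q^0\in\mathcal Q}\ \min_{\mathbf Q\in\mathcal Q_K(H)}\Big[\sum_{i\in H}Y^i(\pi,\widehat f_{H,\pi},Q^0,Q^i)+2\rho\,\mathrm{dis}(\mathbf Q)\Big], \tag{4}
$$
with $W(\emptyset,\pi)=0$. For labels $y\in[K]^N$, write $H_k(y)=\{i:y_i=k\}$. The estimator is any
$$
(\widehat y,\widehat{\boldsymbol\pi})\in\arg\max_{y\in[K]^N,\ \boldsymbol\pi\in\Pi^K}\ \sum_{k=1}^KW(H_k(y),\pi_k). \tag{5}
$$
Individual $i$ receives the policy $\widehat\pi_{\widehat y_i}$.

## 4 Theory

### 4.1 Assumptions

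**Assumption 2.** Each process $(Z_t^i)_{t\ge0}$ is stationary, and its $\beta$-mixing coefficient at lag $\tau$ is at most $\beta(\tau)$.

No rate of decay is imposed. Dependence enters the bounds through
$$
\psi(x)=\inf_{\tau\in\{1,2,\dots\}}\{\tau x+\beta(\tau)\}.
$$
For small $x$, this is $O(x)$ under finite-range dependence and $O(x\log(1/x))$ under exponential mixing. It is $O(\sqrt x)$ even when only $\beta(\tau)=O(1/\tau)$.

Let $\bar d^i$ be the law of $(S_0^i,A_0^i)$, let $\bar{\mathbb E}^i$ be expectation over $Z_0^i$, and put $\bar d^{\,k}=n_k^{-1}\sum_{i\in\mathcal G^k}\bar d^i$. We abbreviate $d^k_{\pi_*^k}$ to $d_*^k$.

**Assumption 3.** For some $C\ge1$ and $\varepsilon\in[0,1]$, the following hold for every nonempty subgroup $k$.

(a) The classes $\Pi$, $\mathcal Q$ and $\mathcal F$ are finite, with $\|Q\|_\infty\le B$ on $\mathcal Q$ and $0\le f\le C$ on $\mathcal F$.

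(b) For each $\pi\in\Pi$, some $\widetilde Q^k_\pi\in\mathcal Q$ satisfies $\|\widetilde Q_\pi^k-Q_\pi^k\|_\infty\le\varepsilon$.

(c) Some $\widetilde\pi^k\in\Pi$ satisfies $\sup_s\sum_a|\widetilde\pi^k(a\mid s)-\pi_*^k(a\mid s)|\le\varepsilon$.

(d) The measure $d_*^k$ has a density $w^k$ with respect to $\bar d^{\,k}$, and $|\widetilde w^k-w^k|\le\varepsilon$ almost everywhere for some $\widetilde w^k\in\mathcal F$.

Put $D_{\mathcal H}=\log(2|\mathcal H|)$ for each class $\mathcal H$. The tolerance $\varepsilon$ allows for misspecification and for nets of infinite classes. Assumptions 1–3 follow from those of Miao et al. (Corollary 2).

Part (d) concerns the pooled data of a subgroup. To measure how individuals differ from the pool, let $\varrho^i$ be the density of $\bar d^i$ with respect to $\bar d^{\,k}$, for $i\in\mathcal G^k$. Define the *coverage dispersion* by
$$
\eta^i=\int\big(\sqrt{\varrho^i}-1\big)^2\,\mathrm dd_*^k,\qquad \eta=\frac1N\sum_{i=1}^N\eta^i\in[0,2].
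$$
It vanishes when the members of each subgroup have the same data distribution on the pairs that their comparator visits. They may behave differently elsewhere.

### 4.2 Oracle Regret Bounds

If the subgroups are known, we apply (5) with $K=1$ to each of them. Call the resulting policies $\widehat\pi_\circ^k$.

**Theorem 1.** Under Assumptions 1–3, for every nonempty subgroup $k$,
$$
\mathbb E\{J^k(\pi_*^k)-J^k(\widehat\pi^k_\circ)\}_+\lesssim\sqrt{\frac{D_\Pi}{n_kT}}+\psi\Big(\frac{D_{\mathcal F}+D_{\mathcal Q}}{n_kT}\Big)+\varepsilon .
$$

The leading term involves only the policy class, although only one policy is assumed to be covered.

### 4.3 Regret Bounds with Unknown Subgroups

The next theorem is our main upper bound.

**Theorem 2.** Suppose Assumptions 1–3 hold, $K\ge2$ and $0\le\rho\le T^{-1/2}$. The estimator (5) satisfies
$$
\mathbb E\,\mathrm{Reg}_+\lesssim\sqrt{\frac{KD_\Pi}{NT}}+\sqrt{\frac{\log K}{T}}+\psi\Big(\frac{KD_{\mathcal F}+(K^2\wedge N)D_{\mathcal Q}+N\log K}{NT}\Big)+\eta+\varepsilon .
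$$

The choice $\rho=0$ is allowed, so no uncertainty level has to be tuned. The regret can be small even when $T$ is far below the complexity of every class. If each individual covers the comparator, the dispersion term can be removed.

**Corollary 1.** In Theorem 2, replace Assumption 3(d) by the same condition with $\bar d^i$ in place of $\bar d^{\,k}$, for each $i\in\mathcal G^k$. Let (3) choose a weight $f^i\in\mathcal F$ for each $i\in H$, and use these weights in (4). Then the bound holds without $\eta$ and with $ND_{\mathcal F}$ in place of $KD_{\mathcal F}$.

The terms $\sqrt{\log K/T}$ and $\eta$ do not decrease with $N$. Both disappear when the subgroups need clearly different policies and the dispersion is small relative to that difference. Write $\mathrm{gap}_k(\pi)=J^k(\pi_*^k)-J^k(\pi)$.

**Assumption 4.** All $K\ge2$ subgroups are nonempty, and $\mathrm{gap}_k\ge0$ on $\Pi$. For some $\Delta>0$, no policy in $\Pi$ has gap below $\Delta$ in two different subgroups.

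**Theorem 3.** Suppose Assumptions 1–4 hold, and put $\Delta_0=\Delta\min_kn_k/(2\max_kn_k)$. There is a constant $c_*$ with the following property. If, for an integer $\tau\ge1$,
$$
T\ge\frac{c_*\log N}{\Delta_0^2}\qquad\text{and}\qquad c_*\max\Big\{\max_i\eta^i,\ \frac{\tau\log N}{T}\Big\}\le\rho\le\frac{\Delta_0}{8},
$$
then the estimator (5) satisfies
$$
\mathbb E\,\mathrm{Reg}\lesssim\sqrt{\frac{K(D_\Pi+D_{\mathcal F})}{NT}}+\frac{\tau\{KD_{\mathcal F}+(K^2\wedge N)D_{\mathcal Q}\}}{NT}+\beta(\tau)+\varepsilon .
$$

For example, suppose that $\eta=0$, the margin is fixed and mixing is exponential. The single choice $\rho=T^{-1/2}$ then satisfies both Theorems 2 and 3, with $\tau$ of order $\log(NT)$, once $T$ exceeds a multiple of $\log^4(NT)$.

We now compare these bounds with (1).

**Corollary 2.** Suppose Assumptions 1–4 of Miao et al. (2025) hold and $\alpha\le1$. Then our Assumptions 1–3 hold for their benchmark, with $\varepsilon=\alpha^2$, for suitable nets of their classes. Allowing constants to depend on those in their assumptions, the oracle policies of Theorem 1 satisfy
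$$
\mathbb E\,\mathrm{Reg}_+\lesssim\sqrt{\frac{K(\mathfrak C_\Pi+d_u)\log(e/\alpha)}{NT}}+\alpha^2\log(e/\alpha). \tag{6}
$$
Suppose also that the conditions of Theorem 3 hold with $\tau=\lceil\zeta^{-1}\log(eNT)\rceil$. Then the estimator (5) satisfies (6) with $\mathfrak C_\Pi+\mathfrak C_{\mathcal F}$ in place of $\mathfrak C_\Pi$ and with the last term multiplied by $K$.

Miao et al. keep $K$ bounded, so both bounds are $O(\alpha)$. They are of smaller order when $\alpha\to0$ and either the value class dominates the other complexities or $\zeta\to0$.

### 4.4 Minimax Lower Bounds

Fix $\gamma\in(0,1)$ and $C=9$. A *design* consists of $\mathcal S$, $\mathcal A$, $\nu$ and classes with $D_\Pi\le D$ and $D_{\mathcal F},D_{\mathcal Q}\le D'$. A population is *admissible* for a design if it satisfies Assumptions 1–3 with $\varepsilon=0$, $\beta(3)=0$ and $\eta\le\eta_0$, and each $\pi_*^k$ is optimal among all policies. Define
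$$
\mathfrak R=\sup_{\text{designs}}\ \inf_{\text{estimators}}\ \sup_{\text{admissible populations}}\mathbb E\,\mathrm{Reg}.
$$
Estimators may be randomized and may give each individual any stationary policy, inside or outside $\Pi$.

**Theorem 4.** Let $2\le K\le N$, $N\ge4$, $T\ge2$, $8\log K\le D\le D'$ and $\eta_0\in[0,1]$. Then
$$
\mathfrak R\asymp\min\Big\{1,\ \sqrt{\frac{KD}{NT}}+\sqrt{\frac{\log K}{T}}+\frac{(K^2\wedge N)D'}{NT}+\eta_0\Big\},
$$
and the estimator (5) with $\rho=0$ attains this rate.

Under exponential mixing at a fixed rate, the upper bound of Theorem 2 exceeds this rate by at most a logarithmic factor in the third term.

To see the price of unknown membership, take $D=D'$, $\eta_0=0$ and $N\ge K^2$. With known subgroups, the regret vanishes when $NT\gg KD$. With unknown subgroups, the minimax regret vanishes if and only if $NT\gg K^2D$ and $T\gg\log K$.

**Remark 1.** The proof of Theorem 4 gives a fixed two-subgroup model satisfying all the assumptions of Theorem 3 of Miao et al. In that model, every estimator has worst-case expected regret at least $1/2$, for all $T$ and all $N$ divisible by four. This is consistent with their existence statement. It shows that the good local maximizer cannot in general be selected from the data.

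## 5 Discussion

Not knowing the subgroups has three costs. Each individual must be labeled from a single trajectory, every policy must be checked against every subgroup, and coverage supplied by others need not reveal an individual's own label. Theorem 4 gives the size of each cost.

Our results are statistical. Solving (5) requires a search over partitions, and we give no efficient algorithm. The dependence on $\gamma$ and $C$ is not optimized. We do not know whether $D_{\mathcal F}$ can be removed from the leading term of Theorem 3. The $K^2$ lower bound uses behavior policies that differ within a subgroup away from its optimal policy, and we have not determined whether it persists when they coincide.

## References

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89, 133–161.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

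Chen, E. Y., Song, R. and Jordan, M. I. (2022). Reinforcement learning with heterogeneous data: estimation and inference. arXiv:2202.00088.

Crammer, K. and Mansour, Y. (2012). Learning multiple tasks using shared hypotheses. *NeurIPS*.

Deng, Y. and Qiao, M. (2024). Collaborative learning with different labeling functions. arXiv:2402.10445.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.

Hu, L., Li, M., Shi, C., Wu, Z. and Fryzlewicz, P. (2022). Doubly inhomogeneous reinforcement learning. arXiv:2211.03983.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Kausik, C., Tan, K. and Tewari, A. (2023). Learning mixtures of Markov chains and MDPs. *ICML*.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

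Liao, P., Qi, Z., Wan, R., Klasnja, P. and Murphy, S. A. (2022). Batch policy learning in average reward Markov decision processes. *Annals of Statistics* 50, 3364–3387.

Liu, J., Zhang, Z., Wang, X., Liu, X., Lui, J. C. S., Hajiesmaili, M. and Joe-Wong, C. (2025). Offline clustering of linear bandits: the power of clusters under limited data. arXiv:2505.19043.

Miao, R., Shahbaba, B. and Qu, A. (2025). Reinforcement learning for individual optimal policy from heterogeneous data. arXiv:2505.09496.

Sutton, R. S., Mahmood, A. R. and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42, 674–690.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Laan, L. and Kallus, N. (2025). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

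Zhu, H., Rashidinejad, P. and Jiao, J. (2023). Importance weighted actor-critic for optimal conservative offline reinforcement learning. *NeurIPS*.

Ziemann, I. and Tu, S. (2022). Learning with little mixing. *NeurIPS*.

---

# Supplementary Material

Throughout, $M=600B^3C$. Let $\xi^i_\pi=b_{Q,\pi}$ with $Q=Q_\pi^{g(i)}$ be the true Bellman residual of individual $i$. It satisfies $|\xi_\pi^i|\le2B$.

We repeatedly use the following consequence of Jensen's inequality. If $\theta>0$ and $\mathbb Ee^{\theta X_j}\le1$ for all $j$ in a finite set, then for any real numbers $\omega_j$,
$$
\mathbb E\max_j(X_j-\omega_j)\le\theta^{-1}\log\sum_je^{-\theta\omega_j}. \tag{7}
$$
The two concentration results that we need, Lemmas 3 and 4, are proved in Section S.2.

## S.1 Proofs of Theoretical Results

### S.1.1 Proof of Lemma 1

Along a trajectory of $\pi$ started from $\nu$,
$$
\mathbb E^k_\pi[\nabla_\pi h]=(1-\gamma)\sum_{t\ge0}\gamma^t\{\mathbb Eh(S_t,A_t)-\gamma\mathbb Eh(S_{t+1},A_{t+1})\}=\nu_\pi(h).
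$$
Put $x=\mathbb E_\pi^kh(S,A)^2$ and $x'=\gamma\mathbb E_\pi^kh(S_+,\pi)^2$. Jensen's inequality and this identity applied to $h^2$ give $x'\le x$. Hence
$$
\mathbb E^k_\pi[h\nabla_\pi h]\ge x-\frac{\gamma x+x'}2\ge\frac{1-\gamma}2\,x\ge\frac{1-\gamma}4(x+x'). \qquad\square
$$

### S.1.2 A basic inequality

For $(y,\boldsymbol\pi)$, abbreviate $H_k=H_k(y)$ and $\widehat f_k=\widehat f_{H_k,\pi_k}$. Define
$$
L(y,\boldsymbol\pi)=\sum_k\sum_{i\in H_k}\widehat{\mathbb E}^i_2[\widehat f_k\,\xi^i_{\pi_k}],\qquad \mathrm{mix}(y)=\sum_k\mathrm{dis}\big((g(i))_{i\in H_k}\big),
$$
$$
V(y,\boldsymbol\pi)=\sum_k\max_{Q^0\in\mathcal Q}\sum_{i\in H_k}\widehat{\mathbb E}^i_2\big[\widehat f_k\{h^i\xi^i_{\pi_k}-\kappa(h^i)^2\}\big],\qquad\text{where }h^i=Q^0-\widetilde Q^{g(i)}_{\pi_k}.
$$
Let $\widetilde{\boldsymbol\pi}=(\widetilde\pi^k)_k$, with arbitrary entries for empty subgroups.

**Lemma 2.** Suppose Assumptions 1–3 hold. Let $\rho\ge0$, let $\tau\ge1$ be an integer, and put $\ell=\log\{1+(K-1)e^{-m\rho/(3M\tau)}\}$. Then
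$$
N\,\mathrm{Reg}\le L(\widehat y,\widehat{\boldsymbol\pi})-L(g,\widetilde{\boldsymbol\pi})+V(\widehat y,\widehat{\boldsymbol\pi})+2\rho\,\mathrm{mix}(\widehat y)+\mathcal E+cN\varepsilon. \tag{8}
$$
Here $\mathcal E\ge0$ and, with $c_1=615B^3$,
$$
\mathbb E\,\mathcal E\lesssim\frac\tau T\{KD_{\mathcal F}+(K^2\wedge N)D_{\mathcal Q}+N\ell\}+N\beta(\tau)+\mathbb 1\{K\ge2\}\sum_i(3c_1\eta^i-\rho)_+ . \tag{9}
$$

*Proof.*

**Step 1: Every cluster is scored pessimistically.** In (4), take $Q^i=\widetilde Q_\pi^{g(i)}$. This vector belongs to $\mathcal Q_K(H)$, and $\mathrm{dis}(\mathbf Q)\le\mathrm{dis}((g(i))_{i\in H})$. Also $|b_{Q^i,\pi}-\xi_\pi^i|\le2\varepsilon$ and $|\nu_\pi(Q^i)-J^{g(i)}(\pi)|\le\varepsilon$. Thus, for all $(y,\boldsymbol\pi)$,
$$
\sum_kW(H_k,\pi_k)\le\sum_iJ^{g(i)}(\pi_{y_i})+L(y,\boldsymbol\pi)+V(y,\boldsymbol\pi)+2\rho\,\mathrm{mix}(y)+cN\varepsilon. \tag{10}
$$

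In Steps 2–4, fix a nonempty subgroup $G=\mathcal G^k$. Put $n=n_k$ and $\pi=\widetilde\pi^k$. Sums over $i$ run over $G$. For $j=(f,Q^0,\mathbf Q)\in\mathcal F\times\mathcal Q\times\mathcal Q_K(G)$, put $h^i=Q^0-Q^i$ and
$$
\omega_j=\frac\rho3\,\mathrm{dis}(\mathbf Q),\qquad U_l(j)=\sum_i\big\{\bar{\mathbb E}^i[f\phi_{\pi,l}(h^i)]-\nu_\pi(h^i)\big\}.
$$
Define $\widehat U_l^{(1)}$ and $\widehat U_l^{(2)}$ by replacing $\bar{\mathbb E}^i$ with $\widehat{\mathbb E}^i_1$ and $\widehat{\mathbb E}^i_2$. The bracket in (3) is $\widehat U_4^{(1)}(j)+3\omega_j$.

For $|h|\le2B$ and any policy, we have $q_\pi(h)\le8B^2$ and $|\nabla_\pi h|\le\sqrt{2q_\pi(h)}$. It follows that
$$
|\phi_{\pi,l}(h)|\le5B\sqrt{q_\pi(h)}\le15B^2. \tag{11}
$$

**Step 2: Four offset processes.** Define
$$
E_0=\max_j\Big\{-\sum_i\widehat{\mathbb E}_2^i\big[f\{h^i\xi_\pi^i+\kappa(h^i)^2\}\big]-\omega_j\Big\},\qquad E_1=\max_j\{U_3-\widehat U_2^{(2)}-\omega_j\},
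$$
$$
E_2=\max_j\{\widehat U_4^{(1)}-U_3-\omega_j\},\qquad E_3=\max_j\{U_5-\widehat U_4^{(1)}-\omega_j\}.
$$
Each is nonnegative, as the choice $Q^i\equiv Q^0$ shows.

We have $U_l-U_{l+1}=\kappa\sum_i\bar{\mathbb E}^i[fq_\pi(h^i)]$. Hence $E_1$, $E_2$ and $E_3$ have the form treated in Lemma 4, with $\varphi=\pm f\phi_{\pi,l}(h^i)$ and $v=\kappa fq_\pi(h^i)$. By (11), $|\varphi|\le M/2$ and $\varphi^2\le(25B^2C/\kappa)v=Mv$. For $E_0$, use Lemma 3(b) with $-h^i$, followed by (7) with $\theta=m/(M\tau)$.

Encode a vector in $\mathcal Q_K(G)$ by a list of $K\wedge n$ functions, with a most frequent one first, and one label per individual. This gives
$$
\sum_je^{-m\omega_j/(M\tau)}\le|\mathcal F|\,|\mathcal Q|^{1+(K\wedge n)}e^{n\ell}.
$$
Since $m\ge T/3$,
$$
\mathbb E(E_0+E_1+E_2+E_3)\lesssim\frac\tau T\{D_{\mathcal F}+(K\wedge n)D_{\mathcal Q}+n\ell\}+n\beta(\tau). \tag{12}
$$

**Step 3: The true ratio has a large population criterion.** Let $\Gamma=\mathbb 1\{K\ge2\}\sum_i(3c_1\eta^i-\rho)_+$. We claim that every $j$ with $f=\widetilde w^k$ satisfies
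$$
U_5(j)+2\omega_j\ge-\Gamma-cn\varepsilon. \tag{13}
$$

Write $\mathbb E_*$, $\nu_*$, $q_*$ and $\phi_*$ for $\mathbb E^k_{\pi_*^k}$, $\nu_{\pi_*^k}$, $q_{\pi_*^k}$ and $\phi_{\pi_*^k,5}$. Replacing $(\widetilde\pi^k,\widetilde w^k)$ by $(\pi_*^k,w^k)$ changes $U_5(j)$ by at most $cn\varepsilon$. After this replacement, a change of measure turns it into
$$
U_*=\sum_i\{\mathbb E_*[\varrho^i\phi_*(h^i)]-\nu_*(h^i)\}.
$$
By Lemma 1,
$$
U_*\ge\kappa\sum_i\mathbb E_*q_*(h^i)+\sum_i\mathbb E_*[(\varrho^i-1)\phi_*(h^i)]. \tag{14}
$$
With $x=\sqrt{\varrho^i}-1$, we have $\varrho^i-1=2x+x^2$. By (11), for any $|h|\le 2B$,
$$
|(\varrho^i-1)\phi_*(h)|\le10B|x|\sqrt{q_*(h)}+15B^2x^2\le\kappa q_*(h)+c_1x^2 .
$$
Therefore
$$
\big|\mathbb E_*[(\varrho^i-1)\phi_*(h)]\big|\le\kappa\,\mathbb E_*q_*(h)+c_1\eta^i. \tag{15}
$$

If $\mathrm{dis}(\mathbf Q)>n/2$, then $K\ge2$. In this case (14) and (15) give $U_*+2\omega_j\ge\sum_i(\rho/3-c_1\eta^i)\ge-\Gamma$.

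Otherwise, let $h$ be a most frequent value of $h^i$, and let $I=\{i:h^i\ne h\}$. Since $\sum_i(\varrho^i-1)=0$ almost everywhere, the last sum in (14) equals
$$
\sum_{i\in I}\mathbb E_*\big[(\varrho^i-1)\{\phi_*(h^i)-\phi_*(h)\}\big].
$$
Apply (15) to both terms. Because $|I|\le n-|I|$, the first sum in (14) absorbs all the resulting $q_*$ terms. Thus $U_*+2\omega_j\ge\sum_{i\in I}(2\rho/3-2c_1\eta^i)\ge-\Gamma$. This includes the case $K=1$, where $I$ is empty, and proves (13).

**Step 4: The true subgroup has a large score.** Put $\widehat f=\widehat f_{G,\pi}$. Let $j$ have first component $\widehat f$, and let $j'$ range over the indices with first component $\widetilde w^k$. Then
$$
\begin{aligned}
\widehat U_2^{(2)}(j)+5\omega_j&\ge\widehat U_4^{(1)}(j)+3\omega_j-E_1-E_2\\
&\ge\min_{j'}\{\widehat U_4^{(1)}(j')+3\omega_{j'}\}-E_1-E_2\\
&\ge\min_{j'}\{U_5(j')+2\omega_{j'}\}-E_1-E_2-E_3\\
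&\ge-E_1-E_2-E_3-\Gamma-cn\varepsilon .
\end{aligned} \tag{16}
$$
The second line uses the optimality of $\widehat f$ in (3), and the last uses (13).

For $h=Q^0-Q$, we have $b_{Q,\pi}=b_{Q^0,\pi}+\nabla_\pi h$ and $h^2\le q_\pi(h)$. Substituting in (2) gives
$$
Y^i\ge\nu_\pi(Q^0)+\widehat{\mathbb E}_2^i[fb_{Q^0,\pi}]+\widehat{\mathbb E}_2^i[f\{hb_{Q^0,\pi}+\kappa h^2\}]+\widehat{\mathbb E}_2^i[f\phi_{\pi,2}(h)]-\nu_\pi(h).
$$
Take $f=\widehat f$ and $Q^0=\widetilde Q^k_\pi$, sum over $i$, and add $2\rho\,\mathrm{dis}(\mathbf Q)=6\omega_j$. The definition of $E_0$ and (16) yield
$$
W(G,\pi)\ge nJ^k(\pi)+\sum_i\widehat{\mathbb E}_2^i[\widehat f\,\xi_\pi^i]-(E_0+E_1+E_2+E_3+\Gamma)-cn\varepsilon. \tag{17}
$$
Finally, the Bellman equation and Lemma 1 give
$$
J^k(\pi_*^k)=\mathbb E_*[\nabla_\pi Q_\pi^k]\le\nu_*(Q_\pi^k)+\gamma B\varepsilon\le J^k(\pi)+B\varepsilon .
$$

**Step 5: Combination.** Let $\mathcal E$ be the sum of $E_0+E_1+E_2+E_3+\Gamma$ over the nonempty subgroups. The objective in (5) is at least as large at $(\widehat y,\widehat{\boldsymbol\pi})$ as at $(g,\widetilde{\boldsymbol\pi})$. Hence (10), (17) and the last display give (8). Summing (12) and using $\sum_k(K\wedge n_k)\le K^2\wedge N$ gives (9). $\square$

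### S.1.3 Proofs of Theorems 1 and 2

Let $x=(KD_\Pi+N\log K)/(NT)$. Since regret is at most $2$, we may assume $x\le1$.

For fixed $(y,\boldsymbol\pi)$, the weights $\widehat f_k$ depend only on the first half of the data. By Lemma 3(a), $L(y,\boldsymbol\pi)$ is sub-Gaussian with variance proxy $4B^2C^2N/m$. There are $K^N|\Pi|^K$ pairs, so
$$
\mathbb E\max|L|\lesssim N\sqrt x .
$$

For $V$, maximize also over the $|\mathcal Q|^K$ choices of references. Lemma 3(b) and (7) give
$$
\mathbb E\max V\lesssim Nx+KD_{\mathcal Q}/T .
$$
This maximum is nonnegative, since at $y=g$ the references can be chosen so that every $h^i$ is zero.

For $K\ge2$, insert these bounds in Lemma 2. Use $x\le\sqrt x$, $\ell\le\log K$, $\rho\,\mathrm{mix}(\widehat y)\le NT^{-1/2}$ and $\sum_i(3c_1\eta^i-\rho)_+\le3c_1N\eta$. Dividing by $N$ and taking the infimum over $\tau$ proves Theorem 2.

For $K=1$, the quantities $\ell$ and $\mathrm{mix}(\widehat y)$ and the last term of (9) are zero. The same argument, applied to the $n_k$ members of one subgroup, proves Theorem 1. $\square$

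### S.1.4 Proof of Corollary 1

Repeat the preceding proofs with a vector $(f^i)$ in place of $f$. Lemmas 3 and 4 already allow the functions to depend on $i$. In Step 2, the factor $|\mathcal F|$ becomes $|\mathcal F|^n$. In Step 3, use the individual ratios. The change of measure then gives $U_*$ with $\varrho^i$ replaced by $1$. Hence $U_*\ge0$ by Lemma 1, and we may take $\Gamma=0$. Nothing else changes. $\square$

### S.1.5 Proof of Theorem 3

**Step 1: Regret controls the number of wrong labels.** Fix $\boldsymbol\pi\in\Pi^K$. Say that label $k'$ is *attached* to subgroup $k$ if $\mathrm{gap}_k(\pi_{k'})<\Delta$. Each label is attached to at most one subgroup. We can therefore choose a permutation $\sigma$ of $[K]$, depending only on $\boldsymbol\pi$, that sends each subgroup to an attached label whenever it has one. Put
$$
O=O(y,\boldsymbol\pi)=\{i:y_i\ne\sigma(g(i))\}.
$$
Then $\mathrm{mix}(y)\le|O|$.

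Call $i$ *bad* if $\mathrm{gap}_{g(i)}(\pi_{y_i})\ge\Delta$, and let $n_{\rm bad}$ be the number of bad individuals. Suppose that $s$ subgroups have no attached label. Then $n_{\rm bad}\ge s\min_kn_k$, and at most $s$ subgroups have two or more attached labels. Every member of $O$ that is not bad lies in one of the latter subgroups. Hence
$$
|O|\le n_{\rm bad}+s\max_kn_k\le\frac{2\max_kn_k}{\min_kn_k}\,n_{\rm bad}.
$$
All gaps are nonnegative, so the regret of $(y,\boldsymbol\pi)$ satisfies
$$
N\,\mathrm{Reg}\ge\Delta n_{\rm bad}\ge\Delta_0|O|. \tag{18}
$$

**Step 2: The terms $\mathcal E$ and $V$.** Take $c_*\ge\max(3c_1,18M)$. Then the last term of (9) is zero, and $N\ell\le NKe^{-2\log N}\le1$. For fixed $\boldsymbol\pi$,
$$
\sum_ye^{-m\rho|O|/M}=\{1+(K-1)e^{-m\rho/M}\}^N\le e .
$$
Lemma 3(b) and (7) therefore give
$$
\mathbb E\max_{y,\boldsymbol\pi}\{V-\rho|O|\}\lesssim K(D_\Pi+D_{\mathcal Q})/T. \tag{19}
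$$

**Step 3: The term $L$.** Put $D_0=K(D_\Pi+D_{\mathcal F})$. For deterministic $(\boldsymbol\pi,\mathbf f)\in\Pi^K\times\mathcal F^K$, let $X^i_k=\widehat{\mathbb E}_2^i[f_k\xi^i_{\pi_k}]$. For any $y$,
$$
\sum_iX^i_{y_i}=\sum_iX^i_{\sigma(g(i))}+\sum_{i\in O}X^i_{y_i}-\sum_{i\in O}X^i_{\sigma(g(i))}.
$$
The first sum on the right does not involve $y$. By Lemma 3(a), its expected maximum over $(\boldsymbol\pi,\mathbf f)$ is at most $c\sqrt{ND_0/T}$.

For $s\ge1$, at most $e^{D_0}N^{2s}$ triples $(\boldsymbol\pi,\mathbf f,y)$ have $|O|=s$. Apply Lemma 3(a) and a union bound, using $\sum_{s\ge1}N^{-s}\le1$. With probability at least $1-2e^{-x}$, for all triples, the last two sums together contribute at most
$$
c\sqrt{\frac{|O|(D_0+3|O|\log N+x)}T}\le c\sqrt{\frac{N(D_0+x)}T}+c|O|\sqrt{\frac{3\log N}T}.
$$
For $c_*$ large, the last term is at most $\Delta_0|O|/8$. The fitted weights are among the vectors $\mathbf f$, so integrating over $x$ gives
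$$
\mathbb E\max_{y,\boldsymbol\pi}\{L-\Delta_0|O|/8\}\lesssim\sqrt{ND_0/T}. \tag{20}
$$

**Step 4: Combination.** Take expectations in (8), noting that $\mathbb EL(g,\widetilde{\boldsymbol\pi})=0$. After applying (19) and (20), the total coefficient of $\mathbb E|O|$ is $3\rho+\Delta_0/8\le\Delta_0/2$. By (18), this contribution is at most $N\,\mathbb E\,\mathrm{Reg}/2$, and it can be moved to the left side. The term $KD_\Pi/(NT)$ from (19) is dominated by its square root unless the claimed bound is trivial. The result now follows from (9). $\square$

### S.1.6 Proof of Corollary 2

The functions of Miao et al. have an additional latent argument $u$. Let $\mathcal U_0$ be the set of points that occur as a coordinate of an admissible centroid vector. Consider the classes of slices $\pi(\cdot;u)$, $Q(\cdot;u)$ and $f(\cdot;u)_+$, with $u\in\mathcal U_0$. By their covering and Lipschitz conditions, each class has an $\varepsilon$-net of its own elements with
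$$
D_{\mathcal H}\lesssim(\mathfrak C_{\mathcal H}+d_u)\log(e/\varepsilon).
$$

Admissible centroid vectors can be permuted, so any $u\in\mathcal U_0$ can be assigned to any subgroup. Their realizability condition therefore gives Assumption 3(b). Their benchmark and its ratio give 3(c) and 3(d). Our Assumptions 1 and 2 are contained in theirs, with $\beta(\tau)=\beta_0e^{-\zeta\tau}$.

Take $\varepsilon=\alpha^2$ and $\tau=\lceil\zeta^{-1}\log(eNT)\rceil$. Then
$$
\frac{\tau K(D_{\mathcal F}+D_{\mathcal Q})}{NT}+\beta(\tau)+\varepsilon\lesssim\alpha^2\log(e/\alpha).
$$
Averaging Theorem 1 with weights $n_k/N$ and using $\sum_k\sqrt{n_k}\le\sqrt{KN}$ proves (6). The last claim follows by substitution in Theorem 3. $\square$

### S.1.7 Proof of Theorem 4

The upper bound follows from Theorem 2, since $\psi(x)\le3x$, $K\le K^2\wedge N$, and regret is at most $2$.

For the lower bound, it suffices to treat each term separately, truncated at $1$. We use the methods of Assouad and Le Cam (Tsybakov, 2009, Chapter 2). Hiding a random subset of a large state space is a device also used by Foster et al. (2022). We condition throughout on any internal randomness of the estimator.

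**Step 1: The two square-root terms.** Let $\mathcal S=[p]$ and $\mathcal A=\{\pm1\}$. All states are independent and uniform, and the behavior policy is uniform. In the MDP indexed by $\sigma\in\{\pm1\}^p$, the reward is $\pm1$ with mean $\delta a\sigma_s$.

Let $\Pi$ contain all deterministic policies, and let $\mathcal F=\{2\pi(a\mid s):\pi\in\Pi\}$. The Q-functions are $\delta a\sigma_s+\gamma BJ(\pi)$, where $J(\pi)$ takes $p+1$ values. Let $\mathcal Q$ consist of these functions. All three complexities are at most $3p\log2$. Moreover, $\eta=0$ and $\beta(2)=0$.

Divide the individuals into blocks of size at most $b$, and draw an independent uniform $\sigma$ for each block. Individuals with the same $\sigma$ form a subgroup. Set $\delta=\frac14\min\{1,\sqrt{p/(bT)}\}$. Flipping one coordinate of one block gives a Kullback–Leibler divergence of at most
$$
\frac{bT}p\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{4bT\delta^2}p\le\frac14 .
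$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over the prior, each individual's policy therefore takes the wrong action at each state with probability at least $1/4$. A wrong action loses $2\delta$, so the Bayes regret is at least $\delta/2$.

The choice $b=\lceil N/K\rceil$ and $p=\lfloor D/3\rfloor$, with $K$ blocks, gives the first term. The choice $b=1$ and $p=\lfloor\log_2K\rfloor$ gives the second. In both cases there are at most $K$ subgroups, and $3p\log2\le D$.

**Step 2: The quadratic term.** Put
$$
K'=\lfloor K/2\rfloor,\qquad b=\lceil N/K'^2\rceil,\qquad p=\lceil4e^{D'/8}\rceil,\qquad\delta=\min\{1,D'/(8bT)\}.
$$

*The MDPs.* There are $K'$ left subgroups and $K'$ right subgroups, indexed together by $[2K']$. The actions are $0,1,\dots,2K'$. A state is a pair $(x,z)$, where the flag $z$ is an action label. The context $x$ is drawn afresh at every step. It is a blank symbol with probability $1-\delta$, and is otherwise uniform on $\{0,1\}^p$. Under $\nu$, the context has this law and the flag is $0$. Let $\mathcal X_j$ be the set of nonblank contexts with $x_j=1$.

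Each left–right pair $\{k,l\}$ carries an index $j_{kl}=j_{lk}\in[p]$. In subgroup $k$, action $a$ has a *failure set* $F_a^k$ of contexts:

- $F_k^k=\emptyset$;
- $F_a^k=\mathcal X_{j_{ka}}$ if $a$ is on the side opposite to $k$;
- $F_a^k$ contains all contexts for every other $a$, including $a=0$.

The next flag is $0$ if $x\in F_a^k$, and is $a$ otherwise. The reward is $\mathbb 1\{a=z\ne0\}$.

*The classes.* Let $\pi_l$ always take action $l$, and let $\Pi=\{\pi_l:l\in[2K']\}$. In subgroup $k$, the policy $\pi_k$ earns $1$ at every time $t\ge1$, and no policy earns anything at time $0$. So $\pi_k$ is optimal. Summing rewards gives
$$
Q^k_{\pi_l}((x,z),a)=\mathbb 1\{a=z\ne0\}+\gamma\,\mathbb 1\{a=l,\ x\notin F_l^k\}+\gamma^2B\,\Pr(x'\notin F_l^k),
$$
where $x'$ is a fresh context. This function depends only on $l$ and $F_l^k$. Hence one class $\mathcal Q$ with at most $K(p+2)$ elements realizes every choice of the indices. Since $2\le K\le e^{D'/8}$, we have $2|\mathcal Q|\le16Ke^{D'/8}\le e^{D'}$.

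*The data.* Divide the individuals into $K'^2$ cells of size at most $b$, one for each left–right pair. Independently for each cell $\{k,l\}$, draw $j=j_{kl}$ uniformly. Then place the whole cell in subgroup $k$ or subgroup $l$ by a fair coin.

If the cell is placed in $k$, its behavior policy is as follows. At a blank context, it is uniform on $\{0,k,l\}$. At a nonblank context, it takes action $k$ with probability $1/3$. With the remaining probability it takes action $0$ if $x_j=1$, and action $l$ if $x_j=0$. If the cell is placed in $l$, exchange the roles of $k$ and $l$.

No nonzero action ever fails in the data, so $z_{t+1}=a_t$. The pairs $(x_t,a_t)$ are independent and identically distributed, and $a_t$ is uniform on $\{0,k,l\}$. Draw $z_0$ independently and uniformly from this set. The process is then stationary, with $\beta(3)=0$.

For every member of subgroup $k$, each of the events $(z,a)=(0,k)$ and $(z,a)=(k,k)$ has probability $1/9$, whatever the context. The measure $d_*^k$ gives them masses $1-\gamma$ and $\gamma$. Hence $\eta=0$ and
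$$
w^k=9\cdot\mathbb 1\{a=k\}\big[(1-\gamma)\mathbb 1\{z=0\}+\gamma\mathbb 1\{z=k\}\big].
$$
Take $\mathcal F=\{w^k:k\in[2K']\}$. Then $D_\Pi,D_{\mathcal F}\le\log(2K)\le D$, and every population in the construction is admissible.

*The coin is hidden.* Fix a nonempty cell $\{k,l\}$. Let $P_0$ be the law of its data when actions are uniform on $\{0,k,l\}$ independently of contexts, still with $z_{t+1}=a_t$. If the cell is in subgroup $k$ with index $j$, one pair $(x,a)$ has likelihood ratio
$$
\Lambda_j=1+\mathbb 1\{x\text{ nonblank}\}(2x_j-1)\big(\mathbb 1\{a=0\}-\mathbb 1\{a=l\}\big).
$$
Thus $\mathbb E_{P_0}[\Lambda_j\Lambda_{j'}]=1+\frac{2\delta}3\mathbb 1\{j=j'\}$. Let $\bar P_k$ be the law of the cell's data averaged over $j$. The cell contains at most $bT$ pairs, so
$$
\chi^2(\bar P_k\,\|\,P_0)\le\frac{(1+2\delta/3)^{bT}-1}p\le\frac{e^{D'/8}}p\le\frac14 .
$$
The same bound holds for $\bar P_l$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we obtain $\mathrm{TV}(\bar P_k,\bar P_l)\le1/2$.

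*No policy suits both outcomes.* Condition on the parameters and data of all other cells, which are independent of this cell. If the first action fails, the reward at time $1$ is zero. The regret of a policy is therefore at least $\gamma(1-\gamma)$ times the probability that its first action fails.

Compare the outcomes $(k,j)$ and $(l,j')$, for any $j$ and $j'$. The set $\mathcal X_j\cap\mathcal X_{j'}$ has probability at least $\delta/4$. On this set, action $l$ fails under the first outcome and action $k$ fails under the second. Action $0$ fails under both. Every other action fails in whichever of the subgroups $k$ and $l$ lies on its own side. So the two regrets of any policy sum to at least $\gamma(1-\gamma)\delta/4$.

This bound holds for every pair $(j,j')$. It therefore survives averaging over the two posterior laws of the index, given the data and the coin. Each individual in the cell has Bayes regret at least
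$$
\frac12\{1-\mathrm{TV}(\bar P_k,\bar P_l)\}\,\frac{\gamma(1-\gamma)\delta}4\ge\frac{\gamma(1-\gamma)\delta}{16}.
$$
Finally, $K'\ge K/3$ gives $b\le18N/(K^2\wedge N)$. Thus $\delta\gtrsim\min\{1,(K^2\wedge N)D'/(NT)\}$.

**Step 3: The dispersion term.** Let $\delta=\eta_0>0$. The states are independent Bernoulli$(\delta)$ variables, and $\mathcal A=\{-1,0,1\}$. There are two subgroups $\sigma=\pm1$, with reward $sa\sigma$. The optimal policy $\pi_\sigma$ takes action $s\sigma$. Let $\Pi$ contain these two policies, and let $\mathcal Q$ contain their Q-functions in both subgroups.

Put $b=\lfloor N/4\rfloor$. There are $b$ pairs of *abstainers*, who always take action $0$. Each pair has one member in each subgroup, in uniformly random order. The other individuals have fixed labels, with at least $b$ of them in each subgroup. They take action $0$ at state $0$, and a uniform action in $\{\pm1\}$ at state $1$.

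The two subgroup ratios are at most $4$ and do not depend on the orders. Let $\mathcal F$ contain them. On the support of $d_*^k$, we have $\varrho^i=1$ at state $0$ and $\varrho^i\in[0,2]$ at state $1$. Hence $\eta^i\le\delta$ for every $i$, and the population is admissible.

The law of the data does not depend on the orders. Each abstainer therefore has Bayes regret $\delta$. The average regret is at least $2b\delta/N\ge2\eta_0/7$. $\square$

**Verification of Remark 1.** In Step 3, take $\delta=1$, $\mathcal S=\{1\}$ and $N$ divisible by four. The Bayes regret is at least $1/2$.

In the notation of Miao et al., let $\mathcal U=[-1,1]$ with centroid separation $2$. Use the single shared policy $\pi(\pm1\mid s;u)=(1\pm u)/2$. Let their $\mathcal Q$ and $\mathcal F$ contain all functions of $(a,u)$ that are affine in $u$ and bounded in absolute value by $B$ and $4$, respectively. These two classes are finite-dimensional, compact, convex, symmetric and uniformly Lipschitz in $u$. Linear interpolation between $u=\pm1$ realizes the required Q-functions and ratios. The transitions are independent, and both subgroups have proportion $1/2$. All of their assumptions therefore hold. $\square$

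## S.2 Auxiliary Results and Proofs

**Lemma 3.** Suppose Assumption 1 holds. Fix $H\subseteq[N]$, policies $\pi^i$ and bounded functions $h^i$ on $\mathcal S\times\mathcal A$. Let the weights $f^i:\mathcal S\times\mathcal A\to[0,C]$ depend only on the transitions with $t<m$.

(a) The sum $\sum_{i\in H}\widehat{\mathbb E}_2^i[f^i\xi^i_{\pi^i}]$ is centered and sub-Gaussian with variance proxy $4B^2C^2|H|/m$.

(b) The sum $X=\sum_{i\in H}\widehat{\mathbb E}_2^i[f^i\{h^i\xi^i_{\pi^i}-\kappa(h^i)^2\}]$ satisfies $\mathbb Ee^{\theta X}\le1$ for $0<\theta\le m/M$.

*Proof.* Condition on all transitions with $t<m$. The weights are then fixed, and the trajectories remain independent. By the Bellman equation, $\xi^i_{\pi^i}(Z_t^i)$ has mean zero given the trajectory up to $(S_t^i,A_t^i)$. It is bounded in absolute value by $2B$. Iterating Hoeffding's lemma gives, for any bounded functions $\lambda^i$ on $\mathcal S\times\mathcal A$ that are fixed by the conditioning,
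$$
\mathbb E\exp\Big\{m\sum_{i\in H}\widehat{\mathbb E}_2^i\big[\lambda^i\xi^i_{\pi^i}-2B^2(\lambda^i)^2\big]\Big\}\le1 .
$$
For (a), take $\lambda^i=\theta f^i/m$ with $\theta\in\mathbb R$. For (b), take $\lambda^i=\theta f^ih^i/m$ and note that $2B^2C\theta/m\le\kappa$. $\square$

**Lemma 4.** Suppose Assumptions 1 and 2 hold. Fix a set $H$ of $n$ individuals. For $j$ in a finite set and $i\in H$, let $\varphi^i_j$ and $v^i_j$ be deterministic bounded functions of a transition, with $|\varphi^i_j|\le M/2$ and $(\varphi^i_j)^2\le Mv^i_j$. For any real numbers $\omega_j$, any $s\in\{1,2\}$ and any integer $\tau\ge1$,
$$
\mathbb E\max_j\Big[\sum_{i\in H}\big\{(\widehat{\mathbb E}^i_s-\bar{\mathbb E}^i)\varphi^i_j-\bar{\mathbb E}^iv^i_j\big\}-\omega_j\Big]\le\frac{M\tau}m\log\sum_je^{-m\omega_j/(M\tau)}+Mn\beta(\tau).
$$

*Proof.* We use Berbee's (1979) coupling, in the form proved in the supplement of Miao et al. (2025). Given random elements $X_1,\dots,X_l$ of standard Borel spaces, an extension of the probability space carries independent $\widetilde X_1,\dots,\widetilde X_l$ with the same marginals and
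$$
\Pr(\widetilde X_t\ne X_t)\le\beta\big(\sigma(X_1,\dots,X_{t-1}),\sigma(X_t)\big).
$$

Split the $m$ time points into residue classes $I_1,\dots,I_\tau$ modulo $\tau$, some of which may be empty. The bracket in the statement equals $m^{-1}\sum_{r=1}^\tau(X_{r,j}-m\omega_j/\tau)$, where
$$
X_{r,j}=\sum_{i\in H}\sum_{t\in I_r}\big\{\varphi^i_j(Z_t^i)-\bar{\mathbb E}^i\varphi^i_j-\bar{\mathbb E}^iv^i_j\big\}.
$$

Fix $r$, and apply the coupling to $(Z_t^i)_{t\in I_r}$, independently for each individual. Let $\widetilde X_{r,j}$ be the sum computed from the independent copies. Each mismatch changes the sum by at most $M$, so
$$
\mathbb E\max_j|X_{r,j}-\widetilde X_{r,j}|\le Mn|I_r|\beta(\tau).
$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\bar{\mathbb E}^i\exp\{(\varphi^i_j-\bar{\mathbb E}^i\varphi^i_j)/M\}\le\exp(\bar{\mathbb E}^iv^i_j/M).
$$
Hence $\mathbb E\exp(\widetilde X_{r,j}/M)\le1$. By (7),
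$$
\mathbb E\max_j(X_{r,j}-m\omega_j/\tau)\le M\log\sum_je^{-m\omega_j/(M\tau)}+Mn|I_r|\beta(\tau).
$$
The maximum of a sum is at most the sum of the maxima. Summing over $r$ and dividing by $m$ completes the proof. $\square$
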